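# Direct Search without Smoothness: Linear in the Dimension, Exponential in the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-frugal optimizer FLOW² of Wu, Wang and Huang tries a random direction and moves whenever the loss decreases. Its convergence analysis requires a smooth loss. We determine how far the guarantee extends to convex Lipschitz losses when the stepsizes may be chosen in any way. From a randomly perturbed start in high dimension $d$, the number of iterations needed for accuracy $\epsilon$ is $d\cdot\exp(\tilde\Theta(\epsilon^{-2}))$. The lower bound holds for every stepsize rule, even one that knows the loss and may restart. The upper bound is attained by a rule that only counts consecutive failures. It is linear in $d$ although the improving directions can be exponentially rare, and its proof compares the search with its time reversal.

## 1 Introduction

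A hyperparameter tuner can limit its spending by staying close to the best configuration found so far. Wu, Wang and Huang (2021) built the randomized direct search FLOW², and the tuner CFO, on this idea. For smooth losses, and under conditions on the cost, they bound the total cost by $O(d\epsilon^{-2})$ times the cost of a locally optimal configuration.

They observe that their cost analysis does not itself use smoothness, which enters only through the number of iterations. For nondifferentiable losses they suggest Gaussian smoothing, but they leave it out of the algorithm. CFO instead waits for $2^{d-1}$ failures before reducing its stepsize, a number derived from the chance of sampling a good orthant. This suggests that losing smoothness costs a factor exponential in the dimension. We show that for convex losses this factor can be avoided, while a factor exponential in $\epsilon^{-2}$ cannot.

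### 1.1 Problem formulation

**Condition 1 (Convex Lipschitz loss).** The loss $f:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. It has a minimizer $x^*$ within distance 1 of a given point $x_{\rm init}$.

Other Lipschitz constants and distances reduce to this case by scaling. Throughout, $Z\sim N(0,I_d)$, and the search starts at
$$x_0=x_{\rm init}+\rho Z/\sqrt d,\qquad 0\le\rho\le1 .$$

In iteration $k$, FLOW² draws $u_k$ uniformly from the unit sphere. It moves to $x_k+\delta_ku_k$ if that point has strictly smaller loss than $x_k$. Otherwise it tries $x_k-\delta_ku_k$ in the same way, and if both fail it stays.

A *stepsize rule* chooses $\delta_k>0$ before $u_k$ is drawn. It may use the history, independent randomness, and even the function $f$. Let $K_\epsilon$ be the first $k$ with $f(x_k)-f(x^*)\le\epsilon$. We ask how small a stepsize rule can make $K_\epsilon$ in the worst case.

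### 1.2 Contribution

For $\rho>0$ and large $d$, the best bound on $K_\epsilon$ that a stepsize rule can guarantee with probability $0.9$ lies between
$$d\,\exp\big(c\,\epsilon^{-2}\big)\qquad\text{and}\qquad d\,\log(2/\rho)\,\exp\big(C\,\epsilon^{-2}\log(1/\epsilon)\big),$$
where $c,C>0$ are absolute constants.

The lower bound (Theorem 1) shows that without smoothness no choice of stepsizes or restarts gives a guarantee polynomial in $d$ and $1/\epsilon$. The upper bound (Theorem 2) shows that, for each fixed $\epsilon$, plain hill climbing minimizes every convex Lipschitz function with $O(d\log(2/\rho))$ comparisons. It needs no smoothing, gradient estimate or sufficient-decrease test, and its failure threshold does not depend on $d$. Both bounds carry over to total evaluation cost (Theorem 3). A factor $\log(1/\epsilon)$ remains between the two exponents.

### 1.3 Related work

On a convex loss, FLOW² makes the same moves as the stochastic three points method, analyzed for smooth losses by Bergou, Gorbunov and Richtárik (2020). It is also a mirrored form of the (1+1) evolution strategy, whose success-based stepsize control (Rechenberg 1973) is the ancestor of our rule. Morinaga et al. (2022) give rates for that strategy on smooth strongly convex functions. Glasmachers (2020) treats much more general functions and gives qualitative criteria for convergence and premature convergence.

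Our hard instance is a version of the *sharp ridge*, a classical test function. The poor progress of evolution strategies on ridges was studied through approximate dynamics and experiments by Oyman, Beyer and Schwefel (1998) and Beyer and Meyer-Nieberg (2006). Our addition is a rigorous lower bound for all stepsize rules, and a proof that no convex loss is much harder. Huang and Zhang (2026) prove non-convergence of probabilistic direct search for certain polling schemes and parameters. Doerr and Lengler (2015) prove exponential penalties for elitism in discrete spaces.

Recent complexity bounds for nonsmooth random search rely on sampling a direction close to a good one (Greenstein and Hallak 2026; Palmieri, Rinaldi and Shashaani 2026). They cover nonconvex losses, but such an event has probability exponentially small in $d$. We know of no earlier bound subexponential in $d$ for FLOW² or its relatives under Condition 1.

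Comparing a path with its reversal comes from stochastic thermodynamics (Seifert 2005), where feedback is charged by the information it uses (Sagawa and Ueda 2010). Lemma 3 is an inequality of that kind.

## 2 Method

We describe the stepsize rule, state the lower bound and the convergence guarantee, and then turn to cost. Full proofs are in Appendices A and B.

### 2.1 Patient FLOW²

Let $A$ be a sufficiently large absolute constant, and set
$$B_1=A\epsilon^{-2},\qquad J=\lceil8\log_2B_1\rceil,\qquad B_2=4JB_1,$$
$$N=\lceil e^{B_1}\rceil,\qquad T=\lceil e^{2B_2}\rceil,\qquad M=2^{J/2},\qquad \sigma_{\max}=\frac{\epsilon}{4d}.$$

> **Algorithm 1: Patient FLOW²**
>
> Start at $x_0$ with $\sigma=\sigma_{\max}$, and repeat the following *round*.
>
> 1. Run FLOW² with independent steps $\delta u=\sigma Z$ until it moves, for at most $T$ iterations.
> 2. If it moved within $N$ iterations, the round is *fast*. Set $\sigma\leftarrow\min\{\sqrt2\sigma,\sigma_{\max}\}$.
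> 3. If it moved later, the round is *slow*. Keep $\sigma$.
> 4. If it did not move, the round has *failed*. Set $\sigma\leftarrow\sigma/M$.

The length and direction of $Z$ are independent, so this is a stepsize rule in the sense of Section 1.1.

**Insights about the exponent.** The following calculation is only heuristic. Consider the ridge $\|z\|+\eta|t|$, where $z\in\mathbb R^m$ and $\eta$ is small. At distance $r=\|z\|$ from the axis, a trial increases $r$ by about $a\sigma$, where $a=\sigma m/(2r)$. It therefore succeeds with probability about $e^{-a^2/2}$.

An accepted step lowers the loss by about $\sigma/a$ and advances along the axis by about $\eta a\sigma$. Hence it changes $r$ by about $\eta^2a\sigma-\sigma/a$. If $a\ll1/\eta$, the search is pulled onto the axis and stalls. If $a\gg1/\eta$, it moves away from the axis, but each move takes $e^{\Omega(\eta^{-2})}$ trials. Algorithm 1 is designed to work in the second regime.

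### 2.2 Lower bound for every stepsize rule

Let $\eta=4\epsilon$ and $m=\lfloor(d-1)\min\{1,\eta^2/\rho^2\}\rfloor$, with $m=d-1$ if $\rho=0$. Write $t$ for the first coordinate of $x$ and $z$ for the next $m$ coordinates. Define
$$F(x)=\|z\|+\eta|t|,\qquad f=F/2,\qquad x_{\rm init}=(1,0,\dots,0),\qquad x^*=0. \tag{1}$$
This instance satisfies Condition 1. We track the potential
$$W(x)=\exp\Big(\theta\Big(\frac{F(x)}{32\eta}-|t|\Big)\Big),\qquad\theta=\frac m{256}.$$

**Proposition 1.** There is an absolute constant $c_0>0$ with the following property. Suppose that $\eta\le c_0$ and $m\ge\eta^{-2}$, and that $F(x_k)\le4\eta$ and $|t_k|\ge1/2$. Then, for every stepsize,
$$\mathbb E[W(x_{k+1})\mid x_k,\delta_k]\le\big(1+4e^{-c_0^2/(64\eta^2)}\big)W(x_k).$$

**Proof idea.** Long steps are almost never accepted. Short steps reduce $F$ too much for the distance they cover along the axis, so they decrease $W$ on average.

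**Theorem 1 (Lower bound).** There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $\rho\in[0,1]$ and $d\ge\epsilon^{-2}\max\{1,\rho^2/\epsilon^2\}$. On instance (1), every stepsize rule satisfies
$$\Pr\big(K_\epsilon\le d\,e^{c/\epsilon^2}\big)\le e^{-c/\epsilon^2}.$$
This remains true if the rule may spend any iteration restarting from an independent copy of $x_0$.

### 2.3 Convergence of Patient FLOW²

Let $\tau^*$ be the number of rounds completed when the incumbent is first either $\epsilon$-optimal or at distance more than 5 from $x^*$.

**Proposition 2.** Under Condition 1, for $\epsilon\in(0,1/2]$ and $\rho\in(0,1]$, Algorithm 1 satisfies $\mathbb E\tau^*=O(d\epsilon^{-4}\log(2/\rho))$.

**Proof idea.** Moves made at $\sigma_{\max}$ bring the search closer to $x^*$, so there are few of them. The difficulty is to exclude a long stay at small stepsizes.

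We construct procedures that guess each incumbent from its successor. On average, their log-likelihood can exceed that of the forward process by only $O(d\log(2/\rho))$, plus $O(1)$ per round. In a slow round the search drifts strongly toward $x^*$, and a guess that exploits this gains about $\sqrt A$. A fast round loses about $B_1$ at most. Below $\sigma_{\max}$, however, every $J$ fast rounds require a failed round, which typically gains $B_2=4JB_1$. For large $A$, these gains bound the number of rounds.

**Theorem 2 (Upper bound).** There is an absolute constant $C$ such that the following holds under Condition 1 for all $d\ge1$, $\epsilon\in(0,1/2]$ and $\rho\in(0,1]$. With probability at least $0.9$, Algorithm 1 satisfies
$$K_\epsilon\le \bar K:=d\,\log(2/\rho)\,\exp\big(C\epsilon^{-2}\log(1/\epsilon)\big).$$

### 2.4 Cost analysis

Let $g(x)>0$ be the cost of evaluating $f(x)$. Let $G_\epsilon$ be the total cost paid until an $\epsilon$-optimal point is found.

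**Theorem 3 (Total cost).**

1. In the setting of Theorem 2, if $g$ is $U$-Lipschitz, then $G_\epsilon\le30\bar K\,(g(x^*)+6U)$ with probability at least $0.8$.
2. In the setting of Theorem 1, let $g(x)=\max\{1,2-\|x\|\}$. Then every stepsize rule has $G_\epsilon\ge\frac12d\,e^{c/\epsilon^2}g(x^*)$ with probability at least $1-e^{-c/\epsilon^2}$.

**Remark 1.** The cost in part 2 meets all the cost assumptions of Wu, Wang and Huang. It is Lipschitz, and $g(x_0)<g(x^*)$ almost surely. Their local monotonicity condition holds vacuously, because no point costs more than $x^*$. So their polynomial cost ratio cannot be extended to nonsmooth losses, even convex ones. Part 1 does not need local monotonicity.

### 2.5 Discussions

**(1) The perturbation is necessary.** If $\rho=0$, instance (1) starts on the axis. By (2) below, each trial there succeeds with probability at most $2e^{-(d-1)/4}$, whatever the stepsize.

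**(2) The obstacle is the update rule.** Two-point gradient estimators solve the same problems with $O(d\epsilon^{-2})$ evaluations (Shamir 2017). Theorem 1 measures the price of using uniform directions and accepting exactly the improving trials.

**(3) Other algorithms.** The theorems apply unchanged to the stochastic three points method with uniform directions. They also hold without the mirrored trial, as in the (1+1) evolution strategy. That change only halves the probability of a move, and all bounds on this probability used below remain valid.

## 3 Conclusion and Future Work

On convex Lipschitz losses in high dimension, the best stepsize rule for FLOW² needs $d\cdot\exp(\tilde\Theta(\epsilon^{-2}))$ iterations, and the sharp ridge is essentially the worst case. The constants in Algorithm 1 are far too large for practical tuning. We have not removed the factor $\log(1/\epsilon)$ from its exponent. We also do not know whether a constant stepsize, or the rule used in CFO, achieves polynomial dependence on $d$.

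## A More Details about the Lower Bound

### A.1 Facts

We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Fact 1.** By convexity, at most one of $x\pm\delta u$ improves on $x$. Hence the next iterate $x^+$ and the single trial $y=x+\delta u$ satisfy
$$\mathbb E[W(x^+)-W(x)]=2\,\mathbb E[W(y)-W(x);\,f(y)<f(x)].$$

**Fact 2.** Let $u$ be uniform on the unit sphere of $\mathbb R^n$, with $n\ge3$. Then $u_1$ has density proportional to $(1-y^2)^{(n-3)/2}$, and $\mathbb Ee^{s\sqrt n\,u_1}\le e^{s^2/2}$ for all $s$.

### A.2 Technical lemma

Put $a_0=c_0/\eta$. The hypotheses of Proposition 1 give $a_0\ge1$ and $a_0^2\le c_0^2m$. Let $u$ be uniform on the unit sphere of $\mathbb R^{m+1}$, and set $\alpha=\sqrt m\,u_1$ and $\beta=\sqrt m\,u_2$.

**Lemma 1.** Let $c_0\le e^{-10}$, $0\le a\le a_0$ and $0\le\lambda\le2a_0/m$. Put $Q=\beta+\eta\alpha+\lambda\alpha^2$. For an absolute constant $C_1$ that does not depend on $c_0$,
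$$\mathbb E[e^{|\alpha|};\,Q>a]\le C_1\Pr(\alpha\le1,\ Q>a+1/a_0).$$

*Proof.* Write $\beta=\zeta\sqrt{1-\alpha^2/m}$. Then $\zeta$ is independent of $\alpha$ and has density $\psi(y)\propto(1-y^2/m)^{(m-3)/2}$. Let $\Psi(y)=\Pr(\zeta>y)$.

On $[0,4a_0]$ we have $-(\log\psi)'(y)\le2y\le8a_0$. Integrating over $[y,y+1/a_0]$ gives $\Psi(y)\ge\psi(y)/(\kappa a_0)$ for $0\le y\le3a_0$, where $\kappa=e^8$. Thus $\log\Psi$ is $\kappa a_0$-Lipschitz on $[0,3a_0]$.

Given $\alpha$, the event $Q>a$ requires $\beta>a':=a-\eta|\alpha|-\lambda\alpha^2$. Its probability is at most $\Psi(a')$ if $a'\ge0$, and at most $1=2\Psi(0)$ otherwise. In both cases it is at most
$$2\Psi(a)e^{\kappa a_0(a-a')}\le2\Psi(a)e^{\kappa c_0|\alpha|+2\kappa c_0^2\alpha^2}\le2\Psi(a)e^{|\alpha|+\alpha^2/4}.$$
By Fact 2, $\mathbb Ee^{2|\alpha|+\alpha^2/4}$ is bounded by an absolute constant. So the left side of the claim is $O(\Psi(a))$.

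Conversely, if $0\le\alpha\le1$ and $\zeta>a+2/a_0$, then
$$Q>(1-1/m)(a+2/a_0)\ge a+1/a_0 .$$
Since $\alpha$ is symmetric and unimodal with variance at most 1, $\Pr(0\le\alpha\le1)\ge3/16$. The probability on the right side of the claim is therefore at least $\frac3{16}e^{-2\kappa}\Psi(a)$. ∎

### A.3 Full proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Condition on the length of the projection of the step onto the $(t,z)$ coordinates. The claimed bound is uniform in the stepsize, so we may assume that $d=m+1$. By symmetry, assume that $t>0$.

Put $r=\|z\|$ and $\sigma=\delta/\sqrt m$. The hypothesis gives $r\le4\eta$ and $t\le4$. In suitable coordinates, the trial point $y$ has
$$t'=t-\sigma\alpha,\qquad r'^2=r^2-2r\sigma\beta+\sigma^2(m-\alpha^2).$$
Since $|t|-|t'|\le\sigma\alpha$, acceptance implies $r'<r+\eta\sigma\alpha$. Squaring gives
$$2r(\beta+\eta\alpha)+(1+\eta^2)\sigma\alpha^2>\sigma m. \tag{2}$$
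For $r>0$, this reads $Q=\beta+\eta\alpha+\lambda\alpha^2>a$, with $a=\sigma m/(2r)$ and $\lambda=(1+\eta^2)a/m$. In that case $s:=\theta\sigma=ra/128\le\eta a/32$. For $r=0$, put $a=\infty$.

*Case $a>a_0$.* Inequality (2) forces $\beta+\eta\alpha>a/2$ or $\alpha^2>m/4$. Let $v=\min\{a^2,m\}$, so that $v\ge a_0^2$. By Fact 2, acceptance has probability at most $3e^{-v/16}$.

On acceptance, $W(y)/W(x)\le e^{\theta(|t|-|t'|)}$. Since $|t|-|t'|\le\min\{\sigma\alpha,4\}$,
$$\mathbb Ee^{2\theta(|t|-|t'|)}\le\min\{e^{2s^2},e^{8\theta}\}\le e^{v/32}.$$
Cauchy–Schwarz gives $\mathbb E[W(y)/W(x);\text{accepted}]\le2e^{-a_0^2/64}$. Fact 1 completes this case.

*Case $a\le a_0$.* Here $\delta=2ra/\sqrt m\le2c_0r$, which is less than both $r$ and $1/2$. Hence $t'>0$, and acceptance is equivalent to $Q>a$. On acceptance,
$$F(x)-F(y)=\frac{2r\sigma(Q-a)}{r+\eta\sigma\alpha+r'}\ge\frac{\sigma(Q-a)}2,$$
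and therefore
$$\frac{W(y)}{W(x)}\le\exp\Big(s\Big(\alpha-\frac{Q-a}{64\eta}\Big)\Big).$$

Let $E=\{\alpha\le1,\ Q>a+1/a_0\}$ and $\omega=1/(64c_0)-1$. As $s\le c_0/32$, we have $s\le1$ and $s\omega\le1$. On $E$, the ratio minus 1 is at most $e^{-s\omega}-1\le-s\omega/2$. For any other accepted trial it is at most $e^{s|\alpha|}-1\le se^{|\alpha|}$. By Lemma 1,
$$\mathbb E[W(y)/W(x)-1;\text{accepted}]\le s\,(C_1-\omega/2)\Pr(E).$$
This is nonpositive once $c_0$ is small enough. ∎

*Proof of Theorem 1.* The assumption on $d$ gives $m\ge\frac14\max\{\epsilon^{-2},\epsilon^2d\}\ge\eta^{-2}$. The definition of $m$ gives $\rho/\sqrt d\le\eta/\sqrt m$. So, with probability at least $1-3e^{-m/2}$, the start has $|t_0-1|\le\eta$ and $\|z_0\|\le2\eta$. In that case $F\le4\eta$ throughout the run, and $W(x_0)\le e^{-5\theta/8}$.

Every $\epsilon$-optimal point has $|t|\le1/2$, and every point with $|t|\le1/2$ has $W\ge e^{-\theta/2}$. Stop the run when $|t|\le1/2$ first occurs. By Proposition 1 and Markov's inequality, the run succeeds within $K$ iterations with probability at most
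$$3e^{-m/2}+\exp\Big(4Ke^{-c_0^2/(1024\epsilon^2)}-\frac m{2048}\Big).$$
Take $c=c_0^2/2048$ and $K=\lfloor de^{c/\epsilon^2}\rfloor\le4m\epsilon^{-2}e^{c/\epsilon^2}$. For small $\epsilon$, the probability is at most $4e^{-m/4096}$.

With restarts there are at most $K+1$ runs, and this bound holds for each of them conditionally on the past. Since $m\ge\epsilon^{-2}/4$, we have $4(K+1)e^{-m/4096}\le e^{-c/\epsilon^2}$ for small $\epsilon$. ∎

## B More Details about the Convergence and Cost Analysis

### B.1 Facts and definitions

Let $\Phi$ be the standard normal distribution function, and let $\varphi_\sigma$ be the density of $\sigma Z$.

**Fact 3 (Gaussian isoperimetry; Sudakov and Tsirelson 1974; Borell 1975).** If a Borel set has standard Gaussian measure $\Phi(a)$, its $t$-neighborhood has measure at least $\Phi(a+t)$. If it is also convex, its Gaussian surface area is at least $\Phi'(a)$.

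**Fact 4 (Brascamp and Lieb 1976).** A standard Gaussian conditioned on a convex set of positive measure has variance at most 1 in every unit direction.

Normalize so that $x^*=0$ and $f(0)=0$. Call $x$ *active* if $f(x)>\epsilon$ and $\|x\|\le5$. Let $S(x)=\{y:f(y)<f(x)\}$ for active $x$, and $S(x)=\mathbb R^d$ otherwise. Define
$$p_\sigma(x)=\Pr(x+\sigma Z\in S(x)),\qquad b_\sigma(x)=-\log p_\sigma(x).$$
For inactive $x$ we have $b_\sigma(x)=0$.

For active $x$, the set $S(x)$ is open and convex, has $x$ on its boundary, and contains the closed ball of radius $\epsilon$ about 0. Hence $b_\sigma(x)\ge\log2$, and $b_\sigma(x)$ is nondecreasing in $\sigma$.

If $\sigma\le\sigma_{\max}$, convexity gives $x+\sigma z\in S(x)$ whenever $\|z+\sqrt d\,x\|\le\epsilon\sqrt d$. This ball has volume at least $(2\epsilon)^d$, and $\|z\|\le5.5\sqrt d$ on it. Consequently
$$b_\sigma(x)\le d\,(16+\log(1/\epsilon)). \tag{3}$$

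From now on $k$ indexes rounds. Let $(X_k,\sigma_k)$ be the state at the start of round $k$, and put $b_k=b_{\sigma_k}(X_k)$. Fix an integer $n$ and let $\tau=\min\{n,\tau^*\}$. All sums over rounds are restricted to $k<\tau$. Let $n_{\rm fast},n_{\rm slow},n_{\rm fail}$ be the expected numbers of such rounds of each type. They add up to $\mathbb E\tau$.

At an active state $(x,\sigma)$, each iteration moves with probability $2p_\sigma(x)$. Given that the round moves, the new point is independent of the waiting time and has density
$$P_\sigma(x,y)=\varphi_\sigma(y-x)\,\mathbf 1\{y\in S(x)\}/p_\sigma(x).$$
Conditionally on the past,
$$\begin{aligned}\Pr(\text{fast})&\le4e^{B_1-b_k},&\Pr(\text{moved})&\le4e^{2B_2-b_k},\\ \Pr(\text{slow})&\le\exp(-e^{B_1-b_k}),\quad&\Pr(\text{failed})&\le\exp(-e^{2B_2-b_k}).\end{aligned} \tag{4}$$
Since $4te^{-t}\le2$ for all real $t$, the first line implies
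$$\mathbb E\sum_{\rm fast}(b_k+1)\le B_1n_{\rm fast}+3\,\mathbb E\tau,\qquad\mathbb E\sum_{\rm moved}(b_k+1)\le3B_2\,\mathbb E\tau. \tag{5}$$

In one-step statements, $x$ is active, $\sigma\le\sigma_{\max}$ and $b=b_\sigma(x)$. The point $Y$ has density $P_\sigma(x,\cdot)$, and
$$\xi=(Y-x)/\sigma,\qquad V=-\langle x,\xi\rangle.$$
Write $p_\sigma(x)=\Phi(-a)$ with $a\ge0$, and put $h=\Phi'(a)/\Phi(-a)$. Then $h\ge\max\{a,3/4\}$, so
$$b=a^2/2+\log(\sqrt{2\pi}\,h)\le2h^2. \tag{6}$$
Define the relative surface area
$$\Lambda=\frac{\sigma}{p_\sigma(x)}\int_{\partial S(x)}\varphi_\sigma(y-x).$$
Fact 3 gives $\Lambda\ge h$.

Finally, let $w$ be a $C^1$ vector field with bounded derivative, and let $\nu$ be the outer normal of $S(x)$. The divergence theorem gives
$$\sigma\,\mathbb E\operatorname{div}w(Y)=\mathbb E\langle w(Y),\xi\rangle+\frac{\sigma}{p_\sigma(x)}\int_{\partial S(x)}\langle w,\nu\rangle\,\varphi_\sigma(y-x). \tag{7}$$

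### B.2 Technical lemmas

**Lemma 2 (One move).**

1. $\mathbb EV\ge2\epsilon\Lambda/3$ and $\mathbb E\|Y\|^2\le\|x\|^2-\epsilon\sigma$.
2. $\Lambda\le8(b+1)/\epsilon$.
3. $\mathbb E(f(x)-f(Y))^2\le2\sigma^2/h^2$.

*Proof.* (1) Since $S(x)$ contains the ball of radius $\epsilon$, we have $\langle y,\nu\rangle\ge\epsilon$ on its boundary. Apply (7) with $w(y)=y$:
$$-\mathbb E\langle Y,\xi\rangle\ge\epsilon\Lambda-\sigma d\ge\epsilon(\Lambda-1/4)\ge2\epsilon\Lambda/3\ge\epsilon/2.$$
Now use $V\ge-\langle Y,\xi\rangle$ and $\|Y\|^2-\|x\|^2\le2\sigma\langle Y,\xi\rangle$.

(2) Dropping the conditioning on $S(x)$ gives $\mathbb Ee^{V/5}\le e^{b+1/2}$. By Jensen's inequality, $\mathbb EV\le5(b+1/2)$. Combine this with part 1.

(3) The $\sigma t$-neighborhood of $\{f<f(x)-\sigma t\}$ lies in $S(x)$. By Fact 3 and the log-concavity of $\Phi$,
$$\Pr(f(x)-f(Y)>\sigma t)\le\Phi(-a-t)/\Phi(-a)\le e^{-ht}.$$
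Integrating this tail bound proves the claim. ∎

Since $\mathbb E\|X_0\|^2\le2$, part 1 yields
$$\mathbb E\|X_\tau\|^2+\epsilon\,\mathbb E\sum_{\rm moved}\sigma_k\le2. \tag{8}$$
Thus the expected number of moves made at $\sigma_{\max}$ is at most $8d/\epsilon^2$. The nonnegative integer $2\log_2(\sigma_{\max}/\sigma_k)$ starts at 0. It rises by $J$ in a failed round and falls by 1 in a fast round below $\sigma_{\max}$. Therefore
$$n_{\rm fast}\le Jn_{\rm fail}+8d/\epsilon^2. \tag{9}$$

A *backward kernel* $q$ assigns to each point $y$ a probability density $q(y,\cdot)$. Its *score* on a move from $x$ to $y$ is
$$\Sigma=\log\frac{q(y,x)}{P_\sigma(x,y)}.$$
Every score used below has an integrable lower bound.

**Lemma 3 (Time reversal).** Choose a backward kernel for each value of $\sigma$ and each of the types fast and slow. The resulting scores satisfy
$$\mathbb E\sum_{\rm moved}\Sigma_k\le H:=2\,\mathbb E\tau+2d\log(2/\rho).$$

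*Proof.* Record the word of the $\tau$ round types, the point $X_0$, and the new point of each move. The word determines all the $\sigma_k$. Use counting measure on words and Lebesgue measure on points, and let $\mu_0$ be the density of $X_0$. Each round type has conditional probability at most 1, so the density of the record is at most
$$\pi=\mu_0(X_0)\prod_{\rm moved}P_{\sigma_k}(X_k,X_{k+1}).$$
Compare this with
$$\pi'=\tfrac12\,6^{-\tau}\,\varphi_{1/\sqrt d}(X_\tau)\prod_{\rm moved}q_k(X_{k+1},X_k).$$
Integrating out the points in chronological order and summing over all words shows that $\pi'$ has total mass $\sum_{j\ge0}\frac12\,3^j6^{-j}=1$. Hence $\mathbb E[\pi'/\pi]\le1$, and $\mathbb E\log(\pi'/\pi)\le0$ by Jensen's inequality. This reads
$$\mathbb E\sum_{\rm moved}\Sigma_k\le\log2+\mathbb E\tau\,\log6+d\log\frac1\rho-\frac d2+\frac d2\,\mathbb E\|X_\tau\|^2.$$
Now apply (8). ∎

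**Lemma 4 (Kernel for slow rounds).** There is a backward kernel, depending on $\sigma$ but not on $x$, such that
$$\mathbb E\Sigma\ge\mathbb Eb_\sigma(Y)-b+\Gamma(b),\qquad\Gamma(b):=\frac{\epsilon\sqrt b}5-38-\frac{152}{\epsilon^2b}.$$

*Proof.* The kernel draws a Gaussian point around $y$ conditioned on $S(y)$, and then dilates it away from the origin:
$$q(y,x')=\sum_{j\ge1}2^{-j}e^{-j\sigma d}\,\frac{\varphi_\sigma(e^{-j\sigma}x'-y)\,\mathbf 1\{e^{-j\sigma}x'\in S(y)\}}{p_\sigma(y)}.$$
To bound $q(Y,x)$ from below, keep only the term
$$j=\Big\lfloor\frac{f(x)-f(Y)}{\epsilon\sigma}\Big\rfloor+1.$$
Its indicator equals 1. This is clear if $Y$ is inactive. If $Y$ is active, then $\log(f(x)/f(Y))\le(f(x)-f(Y))/\epsilon<j\sigma$, and convexity gives $f(e^{-j\sigma}x)\le e^{-j\sigma}f(x)<f(Y)$.

Write $e^{-j\sigma}=1-\sigma s$, so that $1/2\le s\le j$. Then $e^{-j\sigma}x-Y=-\sigma(\xi+sx)$, and
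$$\Sigma-b_\sigma(Y)+b\ \ge\ sV-\tfrac12s^2\|x\|^2-j(\log2+\sigma d)\ \ge\ sV-14j^2.$$

By Fact 4, $\operatorname{Var}V\le25$. Together with Lemma 2(1), this gives
$$\mathbb E[sV]=\mathbb Es\,\mathbb EV+\operatorname{Cov}(s,V)\ge\epsilon h/3-5\sqrt{\mathbb Ej^2}\ge\epsilon h/3-5\,\mathbb Ej^2.$$
Lemma 2(3) gives $\mathbb Ej^2\le2+4/(\epsilon h)^2$. Therefore
$$\mathbb E[sV-14j^2]\ge\epsilon h/3-38-76/(\epsilon h)^2,$$
and (6) completes the proof. ∎

**Lemma 5 (Kernel for fast rounds).** There is a backward kernel, depending on $\sigma$ but not on $x$, such that
$$\mathbb E\Sigma\ge\mathbb Eb_{\sqrt2\sigma}(Y)-2b-1.$$

*Proof.* Take
$$q(y,x')=\varphi_\sigma(x'-y)\,\Pr(x'+\sigma Z\in S(y))/p_{\sqrt2\sigma}(y).$$
This integrates to 1 because $\varphi_\sigma*\varphi_\sigma=\varphi_{\sqrt2\sigma}$.

Let $R$ be the distribution function of $f(Y)$. For $y\in S(x)$,
$$\Pr(x+\sigma Z\in S(y))\ge p_\sigma(x)\,R(f(y)).$$
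For inactive $y$ the left side is 1. For active $y$ equality holds, because the level set $\{f=f(y)\}$ is the boundary of a convex set and has measure zero.

Thus $\Sigma\ge b_{\sqrt2\sigma}(Y)-2b+\log R(f(Y))$. The variable $R(f(Y))$ stochastically dominates a uniform variable on $[0,1]$, so its expected logarithm is at least $-1$. ∎

Call a failed round $k$ *wasted* if $b_{k+1}>2$, meaning that reducing the stepsize did not make moving easy. Let $n_{\rm waste}$ be the expected number of wasted rounds before $\tau$.

**Lemma 6 (Wasted rounds are rare).** If $A$ is large enough, then
$$B_2\,n_{\rm waste}\le H+\mathbb E\tau+5B_2\log(2/\rho).$$

*Proof.* Let $f_s=f*\varphi_s$ and $e_s=f_s-f\ge0$. We first show that
$$\mathbf 1\{b_s(y)>2\}\le\frac{60\,e_s(y)}{\epsilon s}. \tag{10}$$
Only active $y$ matter. A subgradient $v$ at such a point has $\|v\|\ge f(y)/\|y\|\ge\epsilon/5$. The remainder $f(y+sZ)-f(y)-s\langle v,Z\rangle$ is nonnegative and has mean $e_s(y)$. If $e_s(y)\le\epsilon s/60$, it reaches $s\|v\|/2$ with probability at most $1/6$. Then $p_s(y)\ge\Phi(-1/2)-1/6>e^{-2}$, which proves (10).

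*Before the first move.* The point $X_0+sZ$ is Gaussian with coordinate variance $\rho^2/d+s^2$. Since $f$ is 1-Lipschitz,
$$\mathbb Ee_s(X_0)\le\sqrt d\,\Big(\sqrt{\rho^2/d+s^2}-\rho/\sqrt d\Big)\le\frac{s^2d}{2\rho}.$$
By (10) with $s=\sigma_{\max}/M^i$, the $i$-th initial failure occurs and is wasted with probability at most $\min\{1,8/(\rho M^i)\}$. For $M\ge8$, these bounds sum to at most $5\log(2/\rho)$.

*After a move.* Consider a move to $Y$ at scale $\sigma$, and let $s_i=\sqrt2\sigma/M^i$. After $i$ consecutive failures the scale is at most $s_i$. By (10) and the monotonicity of $b_s$, the number of wasted rounds before the next move is at most
$$\frac{60}\epsilon\sum_{i=1}^n\frac{e_{s_i}(Y)}{s_i}.$$

We express this sum as a divergence. Define
$$w(y)=\frac M\sigma\sum_{i=1}^n\frac1{s_i}\int_0^{s_i}t\,\nabla f_t(y)\,dt.$$
Since $\|\nabla f_t\|\le1$ and $\|\nabla^2f_t\|\le1/t$, the field $w$ is $C^1$ with bounded derivative, and $\|w\|\le\frac{M}{\sqrt2(M-1)}\le1$. The identity $\partial_tf_t=t\,\Delta f_t$ gives
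$$\sum_{i=1}^n\frac{e_{s_i}}{s_i}=\frac\sigma M\operatorname{div}w.$$

Use the backward kernel $q(y,x')=\varphi_\sigma(x'-y+\sigma w(y))$. Its score is
$$\Sigma=\langle w(Y),\xi\rangle-\tfrac12\|w(Y)\|^2-b.$$
By (7) and Lemma 2(2),
$$\sigma\,\mathbb E\operatorname{div}w(Y)\le\mathbb E\Sigma+b+\tfrac12+\Lambda\le\mathbb E\Sigma+9(b+1)/\epsilon.$$
Sum over all moves, applying Lemma 3 to these kernels and using (5). This gives
$$n_{\rm waste}\le5\log\frac2\rho+\frac{60}{\epsilon M}\Big(H+\frac{27B_2}\epsilon\,\mathbb E\tau\Big).$$

Finally, $M\ge B_1^4$, $\epsilon^{-2}\le B_1$ and $B_2=O(B_1\log B_1)$. For large $A$, both $60B_2/(\epsilon M)$ and $1620B_2^2/(\epsilon^2M)$ are therefore at most 1. ∎

### B.3 Full proofs of Proposition 2 and Theorems 2 and 3

*Proof of Proposition 2.* Apply Lemma 3 with the kernel of Lemma 4 in slow rounds and the kernel of Lemma 5 in fast rounds. A fast round has $\sigma_{k+1}\le\sqrt2\sigma_k$, so $b_{k+1}\le b_{\sqrt2\sigma_k}(X_{k+1})$. Hence
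$$H\ge\mathbb E\sum_{\rm moved}(b_{k+1}-b_k)+\mathbb E\sum_{\rm slow}\Gamma(b_k)-\mathbb E\sum_{\rm fast}(b_k+1). \tag{11}$$

The first sum telescopes to
$$b_\tau-b_0+\sum_{\rm failed}(b_k-b_{k+1}).$$
Every term in this last sum is nonnegative. A term is at least $B_2-2$ unless its round is wasted or has $b_k\le B_2$. By (4), a round with $b_k\le B_2$ fails with probability at most $\exp(-e^{B_2})\le1/B_2$. Therefore
$$\mathbb E\sum_{\rm moved}(b_{k+1}-b_k)\ge(B_2-2)\,n_{\rm fail}-B_2\,n_{\rm waste}-\mathbb E\tau-\mathbb Eb_0.$$

For the second sum, $b_k\ge B_1/2$ implies $\Gamma(b_k)\ge\sqrt A/8$ when $A$ is large. If $b_k<B_1/2$, we still have $\Gamma(b_k)\ge-38-220/\epsilon^2$, and by (4) the round is slow with probability at most $\exp(-e^{B_1/2})$. So, for large $A$ and uniformly in $\epsilon$,
$$\mathbb E\sum_{\rm slow}\Gamma(b_k)\ge\frac{\sqrt A}8\,n_{\rm slow}-\mathbb E\tau.$$

Substitute these two bounds, (5) and Lemma 6 into (11). Using the definition of $H$, we obtain
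$$(B_2-2)\,n_{\rm fail}-B_1n_{\rm fast}+\frac{\sqrt A}8\,n_{\rm slow}\le10\,\mathbb E\tau+(4d+5B_2)\log\frac2\rho+\mathbb Eb_0. \tag{12}$$

Since $B_2-2\ge3JB_1$, inequality (9) gives
$$(B_2-2)\,n_{\rm fail}\ge B_1n_{\rm fail}+2B_1n_{\rm fast}-16B_1d/\epsilon^2.$$
The left side of (12) is thus at least $\frac{\sqrt A}8\,\mathbb E\tau-16B_1d/\epsilon^2$. Take $A$ large enough that also $\sqrt A/8\ge11$. With (3), we conclude that
$$\mathbb E\tau\le\frac{16B_1d}{\epsilon^2}+(4d+5B_2)\log\frac2\rho+d\Big(16+\log\frac1\epsilon\Big)=O\Big(\frac d{\epsilon^4}\log\frac2\rho\Big).$$
This bound does not depend on $n$. Letting $n\to\infty$ proves the proposition. ∎

*Proof of Theorem 2.* Let $n$ be 50 times the bound in Proposition 2, rounded up. Markov's inequality gives $\Pr(\tau=n)\le0.02$, and (8) gives $\Pr(\|X_\tau\|>5)\le0.08$. Outside these two events, $f(X_\tau)\le\epsilon$. The first $n$ rounds contain at most $nT$ iterations, and $\log T=O(\epsilon^{-2}\log(1/\epsilon))$. So $nT\le\bar K$ for a suitable $C$. ∎

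*Proof of Theorem 3.* (1) Keep the same $n$. Before round $\tau$ there are at most $2nT+1\le3\bar K$ evaluations. Each is at $X_0$ or at a point $x\pm\sigma Z$ with $\|x\|\le5$ and $\sigma\le\sigma_{\max}$. Charge both trial points in every iteration. Each charged point has conditional expected norm at most 6, so the expected total cost is at most $3\bar K(g(x^*)+6U)$. By Markov's inequality, the cost exceeds ten times this amount with probability at most $0.1$. Combine this with the proof of Theorem 2.

(2) Every evaluation costs at least $1=g(x^*)/2$, and every iteration makes at least one evaluation. The claim follows from Theorem 1. ∎
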